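# Boosted Stumps Miss the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we show that gradient boosting with decision stumps, in the form used by XGBoost, does not attain the minimax squared-error rate $n^{-2/3}$ for additive functions of bounded variation. In every dimension $d\ge2$ there is a fixed, bounded covariate density under which its worst-case risk exceeds $n^{-2/3+c}$ for infinitely many $n$, where $c>0$ is an absolute constant. In the sense of Baire category, most bounded densities have this property. The bound holds for all learning rates, leaf penalties and stopping times at once, even if an oracle chooses them round by round. This gives a negative answer to a question of Ki and Guntuboyina, within their model and at the one tree depth where the split search is exact.

## 1 Introduction

Gradient boosting builds a regression function by repeatedly fitting a small tree to the current residuals [6]. Its implementation in XGBoost [3] is among the most widely used methods for tabular data. A standard explanation of its success is that, with small steps and early stopping, it imitates a lasso over all trees [4].

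The lasso side of this explanation is well understood. Ki and Guntuboyina [8] showed that least squares over an $\ell_1$ ball of bounded-depth trees has squared error $n^{-2/3}$, up to log factors, whenever the covariates have a bounded density. They left open whether the XGBoost algorithm itself attains this rate.

Here we show that it does not. Already for trees of depth one it loses a power of $n$, however it is tuned. The best stump is found by exhaustive search, so the loss cannot be blamed on the heuristic used to grow deeper trees. It comes from stagewise fitting itself. With dependent covariates, boosting can pass an error along a chain of increasingly expensive features, and it overfits the noise elsewhere before it reaches the end of the chain.

We first describe the algorithm. We then construct the chain, state the lower bounds and compare them with earlier work. Proofs are in the appendices.

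### 1.1 Notation and Preliminaries

We observe $Y_i=f^*(X_i)+\xi_i$ for $i\le n$. The $X_i$ are IID from a distribution $P$ with a density on $[0,1]^d$, and the $\xi_i$ are IID $\mathsf N(0,\sigma^2)$ and independent of them. Both $d\ge2$ and $\sigma>0$ are fixed. We write $\|\cdot\|_P$ for the $L_2(P)$ norm, and $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm.

The symbol $\lesssim$ hides a constant, and $\lessapprox$ also hides a power of $\log n$. Constants never depend on $n$ or on the tuning of the algorithm, and $n$ is always taken large. "With high probability" means with probability tending to one. We write $[x]_0^a=\min\{a,\max\{0,x\}\}$.

## 2 Method

Let $s_{j,z}(x)=1(x_j<z)$. A *stump* is a function $h=w_-s_{j,z}+w_+(1-s_{j,z})$, where $z$ is the midpoint of two consecutive sample values of coordinate $j$.

The algorithm starts from the sample mean $\hat f_0=\bar Y$. Round $t$ has residuals $r_t=Y-\hat f_t$, a learning rate $\eta_t\in(0,1]$, and a penalty $\operatorname{pen}_t(w)=\lambda_tw^2+2\alpha_t|w|$ with $\lambda_t,\alpha_t\ge0$. It sets $\hat f_{t+1}=\hat f_t+\eta_th_t$. In a *split* round, $h_t$ is a stump that minimizes
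$$
\|r_t-h\|_n^2+\operatorname{pen}_t(w_-)+\operatorname{pen}_t(w_+).\tag{1}
$$
In an *unsplit* round, $h_t$ is the constant that minimizes $\|r_t-w\|_n^2+\operatorname{pen}_t(w)$. A round may be split only if the stump's objective is no larger than the constant's. It may be left unsplit for any reason, which covers any minimum-gain rule.

This is the exact greedy algorithm of XGBoost for squared error, with depth one, no subsampling and the default minimum leaf size. With $\lambda_t=\alpha_t=0$ it is least squares boosting [6].

A *run* is any sequence $(\hat f_t)$ obtained from some choice of learning rates, penalties, unsplit rounds and tie-breaking. Our bounds hold for all runs simultaneously, so these choices may depend on the data and on $f^*$.

### 2.1 A Single Round

Write $g_t=\hat f_t-f^*$ for the error, and define the excess training loss and the largest residual correlation by
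$$
\mathscr L_t=\|r_t\|_n^2-\|\xi\|_n^2=\|g_t\|_n^2-2\langle\xi,g_t\rangle_n,
\qquad
\tau_t=\max_{\text{leaves}}|\langle r_t,1_{\text{leaf}}\rangle_n|.
$$
The maximum is over both leaves of every stump. Thus $|\langle r_t,1(x_j\in J)\rangle_n|\le2\tau_t$ for every interval $J$.

A split round has *jump* $v_t=\eta_t(w_--w_+)$ and *length* $\delta_t=\|\eta_th_t\|_n$. Both are zero in an unsplit round. The *path length* is $A_T=\sum_{t<T}\delta_t$.

**Proposition 1.** *Every run has the following properties.*

*(a) $\mathscr L_t-\mathscr L_{t+1}\ge\delta_t\max\{\tau_t,\delta_t\}$.*

*(b) If round $t$ splits at $(j,z)$, then $v_t\langle r_t-\tfrac12(w_-+w_+),\,s_{j,z}-s_{j,z'}\rangle_n\ge0$ for every real $z'$.*

The proof is in Appendix A.

## 3 Theory

We first define the function class and construct a design on which fitting the signal takes a long path. We then show that long paths overfit, and combine the two facts.

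### 3.1 Additive Functions of Bounded Variation

Let $\mathscr F[V]$ be the class of functions $\sum_jf_j(x_j)$ whose components are right-continuous and have total variations summing to at most $V$. This is the class of [8] for depth one. For every bounded density, least squares over $\mathscr F[V]$ has risk $O(n^{-2/3})$ uniformly over $f^*\in\mathscr F[V]$ [8, Section 5].

### 3.2 A Chain of Redundant Features

Call $P_0$ a *slotted histogram* if $[0,1]$ has a finite partition into intervals with two properties. First, $P_0$ has constant density on each product of these intervals. Second, one interval, the *slot*, has zero mass under every marginal of $P_0$, and every marginal has positive mass on both sides of it.

Fix such a $P_0$. For a large absolute integer $m$ and a small absolute constant $\kappa>0$, set
$$
L=\lfloor\kappa\log_2n\rfloor,\quad \rho=2^L,\quad b=2^{L/m},\quad M=n^{-2/3}\rho\,b^{1/10},\quad N=\lceil n^{1/100}\rceil,\quad K_l=2^{\lfloor l/m\rfloor}.
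$$
Divide the slot into three equal intervals $I^-,I,I^+$, from left to right, and divide $I$ into equal intervals $I_0,\dots,I_{L+1}$. Let $j(l)=1$ for even $l$ and $j(l)=2$ for odd $l$. Let $\chi_l$ be the right-continuous square wave in $x_{j(l)}$ that repeats the pattern $(1,-1,-1,1)$ exactly $NK_l$ times on $I_l$ and vanishes off $I_l$.

For $l<L$, let $Q_l$ be uniform on $\{x\in I^d:\chi_l\chi_{l+1}=-1\}$. Let $Q_L$ be uniform on $\{x\in I^d:\chi_L\chi_{L+1}\ne0\}$. Our design and regression function are
$$
P^{(n)}=\pi_nP_0+n^{-1/2}\,\mathsf{Unif}\big((I^-\cup I^+)^d\big)+\sum_{l=0}^LMN^22^{-l}Q_l,
\qquad
f^*=-\frac1N\sum_{l=0}^m\chi_l,\tag{2}
$$
where $\pi_n\to1$ makes the total mass one. We call the three parts the *bulk*, the *buffer* and the *core*. The density of $P^{(n)}$ converges uniformly to that of $P_0$, and $f^*\in\mathscr F[6(m+2)]$. Unless stated otherwise, $P=P^{(n)}$.

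The idea is as follows. Consecutive waves cancel on $Q_l$ for $l<L$, so the error $-f^*$ is visible only on $Q_m$. It can be removed by subtracting all $m+1$ waves. It can also be cancelled by adding $\chi_{m+1}/N$, which takes fewer jumps but moves the error to the lighter component $Q_{m+1}$. Because $K_l$ grows slowly, moving forward stays cheaper than going back. Because it grows geometrically, the total cost is a power of $n$.

To make this precise, let $g=\sum_jg_j$ be additive. For $0\le l\le L$, let $p_l$ be $N$ times the average of $g_{j(l)}\chi_l$ over $I_l$. With $p_{L+1}=0$ and $F_{-1}=0$, define
$$
F_l=2^{-l}(p_l-p_{l+1}),\qquad \phi_l=F_{l-1}-F_l,\qquad
\Phi_j=\max_{l:\,j(l)=j}\frac{|\phi_l|}{K_l},\qquad \mathscr E(p)=\sum_{l=0}^L2^lF_l^2 .
$$
By construction $\int g\chi_l\,dQ_l=(p_l-p_{l+1})/N$. This identity and the Cauchy–Schwarz inequality give
$$
\int g\chi_l\,dP=-MN\phi_l,\qquad \int_{\text{core}}g^2\,dP\ge M\mathscr E(p),\tag{3}
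$$
with equality in the second relation for $g=-f^*$.

Along a path $p(t)$ we have $\dot{\mathscr E}=-2\sum_l\phi_l\dot p_l$. Define the *defect*
$$
D_l=K_l\Phi_{j(l)}|\dot p_l|-\phi_l\dot p_l\ \ge0 .
$$
It vanishes if $p_l$ moves only downhill, and only when $|\phi_l|/K_l$ is largest among the waves of its own coordinate. The choice between the two coordinates is unrestricted. We need this freedom because the noise in the bulk influences that choice.

**Proposition 2.** *There is an absolute integer $m\ge12$ for which the following holds for large $L$. Let $p:[0,T]\to\mathbb R^{L+1}$ be Lipschitz, with $p_l(0)=1(l\le m)$ and $\int_0^T\sum_lD_l\,dt\le\rho^{-10}$.*

*(a) At all times, $\mathscr E\le4m\,2^{k/m}\max\{\Phi_1,\Phi_2\}+2^{1-k}$ for every integer $0\le k\le L$.*

*(b) Either $\mathscr E(p(T))\gtrsim\rho^{-1}b^{-6/m^2}$, or $\sum_lK_l\int_0^T|\dot p_l|\,dt\gtrsim b^{1-3/m^2}$.*

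The proof is in Appendix B. The next result says that boosting follows such a path. For a run, let $p(t)$ be the coefficients of $g_t$, interpolated linearly between integers.

**Proposition 3.** *If $\kappa$ is small enough, then with high probability $\mathscr L_0\lesssim M$, and the following hold for every run and every $T$ with $A_T\le\rho^2$.*

*(a) The path $p$ satisfies the hypotheses of Proposition 2. Moreover $\sum_lK_l\int_0^T|\dot p_l|\,dt\lesssim A_T$, and $\delta_t\le1$ for $t<T$.*

*(b) At every integer $t\le T$ with $\tau_t\le M$,*
$$
M\max\{\Phi_1,\Phi_2\}\le6\tau_t+n^{-2/3}/\rho,\qquad \mathscr L_t\le2M\mathscr E(p(t))+n^{-2/3}.
$$

The proof is in Appendix D. It passes an energy–dissipation inequality from the full system to a reduced one, a technique from the study of gradient flows and rate-independent systems [11, 13].

### 3.3 Path Length and Overfitting

Let $R(A)=(\min\{1+A,n\}/n)^{2/3}$. A run can cover a long distance and still end with a small error only if it starts that stretch with a large excess loss.

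**Proposition 4.** *With high probability, the following holds for every run and all $S\le T$. If $\|g_T\|_P^2\le n^{-2/3}b^{1/20}$, $A_T\ge b^{1/2}$ and $A_S\le\min\{A_T/2,\sqrt n\}$, then $\mathscr L_S\gtrapprox R(A_T)$.*

The proof is in Appendix C.

### 3.4 Lower Bounds on the Convergence Rate

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Fix $d\ge2$, $\sigma>0$, $V>0$ and a slotted histogram $P_0$. Under the design $P^{(n)}$ there is an $f^*\in\mathscr F[V]$ such that, with high probability,*
$$
\|\hat f_T-f^*\|^2_{P^{(n)}}\ge n^{-2/3+c}\qquad\text{for every run and every }T\ge0 .
$$

The design in Theorem 1 changes with $n$. The next theorem removes this dependence. For $B>1$, let $\mathscr P_B$ be the set of distributions on $[0,1]^d$ with density at most $B$. It is a complete metric space under total variation.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $d\ge2$, $\sigma>0$, $V>0$ and $B>1$. For every $P$ in a dense $G_\delta$ subset of $\mathscr P_B$, there are infinitely many $n$ such that*
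$$
\sup_{f^*\in\mathscr F[V]}\mathbb E\,\|\hat f-f^*\|_P^2\ge n^{-2/3+c}
$$
*for every rule $\hat f$ that returns an iterate of a run. The rule may use $P$ and $f^*$.*

The proofs are in Appendix E.

#### Comparison to Constrained Least Squares

Rates of order $n^{-2/3}$, up to log factors, are known for estimators that constrain variation explicitly. These include the highly adaptive lasso [1, 5], lassoed tree boosting [14] and the least squares estimator of [8]. Theorem 2 applies under the assumptions of the upper bound in [8]. So neither early stopping nor the leaf penalties of XGBoost can replace the constraint in that bound.

#### Comparison to Forward Stagewise Regression

Early-stopped boosting is minimax optimal when the base learner is a suitable linear smoother [2]. With greedy selection and infinitesimal steps, its path coincides with the lasso path under a positive cone condition [4]. In general it is governed by arc length and can differ from the lasso path [7]. Our results show that this difference can cost a power of $n$ in risk, for ordinary stumps in two variables.

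#### Comparison to Other Lower Bounds for Greedy Methods

Lower bounds for matching pursuit [9, 10] concern the number of iterations in noiseless approximation, and they use a dictionary built for the purpose. The sharp construction in [9] does not extend to small learning rates. Here the dictionary is prescribed, the number of rounds is unlimited, and every learning rate schedule is allowed.

The lower bounds for greedy trees in [15] come from interactions that the split search misses as the dimension grows. Our example has fixed dimension and no interactions.

## 4 Discussion

The minimax guarantee for $\ell_1$-constrained tree ensembles does not carry over to the XGBoost algorithm. It fails at depth one, for a generic bounded density, and no choice of learning rates, leaf penalties or stopping time repairs it.

The result has limits. The exponent $c$ from our proof is very small, so we make no claim about practical sample sizes, and we do not determine the exact worst-case rate. The construction uses strong dependence between covariates on a set of small probability, and it gives no counterexample among densities bounded away from zero. We also do not treat $d=1$, deeper trees, subsampling or dropout.

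## Appendix A: Proof of Proposition 1

An unsplit round cannot increase the loss. Consider a split round, and drop the index $t$. A leaf with empirical mass $H$ and correlation $G=\langle r,1_{\text{leaf}}\rangle_n$ has optimal value $w=\operatorname{sign}(G)(|G|-\alpha)_+/(H+\lambda)$. Hence $wG=\alpha|w|+(H+\lambda)w^2$.

The chosen split maximizes $\Sigma=\sum_{\text{leaves}}(H+\lambda)w^2$, so $\Sigma\ge(\tau-\alpha)_+^2/(1+\lambda)$. Since $H\le1$, also $\Sigma\ge(1+\lambda)\|h\|_n^2$. The geometric mean of these bounds is $\Sigma\ge(\tau-\alpha)_+\|h\|_n$. The loss decreases by
$$
\sum(2\eta wG-\eta^2Hw^2)\ge\eta\sum wG\ge\eta\,(\alpha\|h\|_n+\Sigma),
$$
which proves (a).

For (b), move the threshold to $z'$ and keep the leaf values. This changes (1) by $2(w_--w_+)\langle r-\frac12(w_-+w_+),s_{j,z}-s_{j,z'}\rangle_n$. The change is nonnegative by optimality. If $z'$ leaves the whole sample on one side, it is nonnegative because the stump does at least as well as every constant. ∎

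## Appendix B: Proof of Proposition 2

Let $\theta=m^{-3}$, $\vartheta=\theta/50$, $k_0=\lceil\log_2(4/\theta)\rceil$ and $\gamma=1/(8k_0+24)$. Fix a multiple $m$ of four so large that
$$
k_0+1\le m/2,\qquad m\gamma\ge16,\qquad m\,2^{k_0-m/2}\le\vartheta\gamma/16.\tag{4}
$$

**Step 1: Bounds from convexity.** Let $\Psi$ be convex, with $\Psi'(0)=0$ and $\Psi'$ 2-Lipschitz. Summation by parts and $-\phi_l\dot p_l\le D_l$ give
$$
\frac{d}{dt}\sum_l2^l\Psi(F_l)=\sum_l\big(\Psi'(F_l)-\Psi'(F_{l-1})\big)\dot p_l\le2\sum_lD_l .
$$
Initially $F_m=2^{-m}$ and the other $F_l$ vanish. First take $\Psi(x)=(x_-)^2$ and apply Cauchy–Schwarz. Then take the Huber function with threshold $a=\rho^{-11/2}$, which lies between $2a|x|-a^2$ and $2a|x|$. This gives, at all times,
$$
\sum_l2^l(F_l)_-\le\rho^{-4},\qquad \sum_l2^l|F_l|\le1+\rho^{-4}.\tag{5}
$$
Hence $\mathscr E\le2\max_l|F_l|$, and $|F_l|\le2^{-k}$ for $l>k$. For $l\le k$ we have $|F_l|\le\sum_{l'\le k}|\phi_{l'}|\le2m2^{k/m}\max_j\Phi_j$. This proves (a).

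**Step 2: Locating the front.** For an integer $i$, let
$$
H_t(i)=\sum_l2^l\,[F_l(t)]_0^{2^{-i}}.
$$
Choose $(s,i)\in[0,T]\times\mathbb Z$ to maximize $(1+\theta)^iH_s(i)$. Put $H=H_s(i)$ and $y=2^{-i}$, and define the integer $q$ by $2^q\le H/y<2^{q+1}$.

Since $H_0(m)=1$, we have $H\ge(1+\theta)^{m-i}$. By (5), $H<1+\theta$, so $i\ge m$ and then $q\ge m$. Also $H\le2^{L+1}y$, which forces $i\le2L$. Therefore
$$
y\ge\rho^{-2},\qquad H\ge2^{-3\theta L}=b^{-3/m^2}.\tag{6}
$$

Suppose $q\ge L-3$. The terms with $l\le q-2$ contribute at most $H/2$ to $H_s(i)$, so $\sum_{l\ge q-1}|p_l(s)|\ge H/4$. These coordinates started at zero and have $K_l\ge b/4$. The second alternative in (b) follows.

From now on suppose $q\le L-4$. By maximality, $H_t(i+1)\le(1-\theta/2)H$ at all times. In particular $F_l<y/4$ for all $l\ge q+3$, since otherwise one term would already exceed $H$.

Call $t$ *good* if $H_t(i)\ge(1-\theta/4)H$. At a good time $H_t(i)-H_t(i+1)\ge\theta H/4$, and the terms with $l<q-k_0$ contribute at most $\theta H/8$ to this difference. Hence
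$$
F_k>y/2\quad\text{for some }k\in[q-k_0,\,q+2].\tag{7}
$$
If $T$ is good, then (7) gives $\mathscr E(p(T))\ge2^{q-k_0}y^2/4\gtrsim H^2/\rho$, which is the first alternative in (b). So it is enough to show that every $t\in[s,T]$ is good.

**Step 3: A barrier behind the front.** Let $a_l=[F_l/y]_0^{1/2}$, and for $j=1,2$ define
$$
\omega_j=\max\{|a_{l-1}-a_l|:\ q-k_0<l\le q+3,\ j(l)=j\},\qquad \beta_j=[\omega_j-\gamma]_0^\gamma .
$$
At a good time, (7) and $a_{q+3}\le1/4$ give $\max_j\omega_j\ge2\gamma$. The weights $K_l$ vary by a factor of at most four over $q-m<l\le q+4$, so
$$
K_l\Phi_{j(l)}\ge y\,\omega_{j(l)}/4\qquad\text{for }q-m<l\le q+4.\tag{8}
$$
For $l\ge-1$, define
$$
S_l=\frac14\sum_{\substack{q-m<l'\le q-m/2\\ l'>l}}\beta_{j(l')}.
$$
Then $S_l=0$ for $l\ge q-m/2$, and $0\le y(S_{l-1}-S_l)\le K_l\Phi_{j(l)}$ by (8). At a good time $S_{-1}\ge m\gamma/16\ge1$.

Let $u$ be the piecewise linear function through $(-1,1)$, $(1-\vartheta,1-\vartheta)$ and $(1,0)$ that is constant outside $[-1,1]$. It is $\vartheta^{-1}$-Lipschitz, and its slope on $[-1,1]$ is at most $-\vartheta/2$. Define
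$$
G_t=\sum_{l=0}^L2^ly\int_0^{F_l/y}u(a+S_l)\,da .
$$
We have $G_t\le H_t(i)$. By (4), (5) and (6),
$$
G_s\ge(1-2\vartheta)H-2^{q-m/2}y-\rho^{-4}\ge(1-\theta/10)H.\tag{9}
$$

**Step 4: $G$ barely decreases.** Put $u_l=u(F_l/y+S_l)$. At a good time $u_{-1}=0$, so for almost every good time
$$
\dot G=\sum_l(u_l-u_{l-1})\dot p_l+W,\qquad W=\sum_l2^ly\,\big(u_l-u(S_l)\big)\dot S_l .
$$
The difference $u_l-u_{l-1}$ is $\phi_l/y+S_{l-1}-S_l$ times a number in $[0,\vartheta^{-1}]$. By the bound on $S_{l-1}-S_l$, each term of the first sum is at least $-D_l/(\vartheta y)$.

Suppose $W\ne0$. Then some $\dot\beta_j\ne0$, so $\gamma<\omega_j<2\gamma$. The other $\omega$ is then at least $2\gamma$, so both are at least $\gamma$.

Choose $k\in[q-k_0,q+3]$ to maximize $|\dot a_k|$, and then $l\in\{k,k+1\}$ to maximize $|\dot p_l|$. Since $\dot a_k\ne0$, we have $F_k/y\in[0,1/2]$. Moreover, by (4),
$$
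|W|\le2^{q-m/2}y\,\frac m4|\dot a_k|\le m2^{k_0-m/2}|\dot p_l|\le\frac{\vartheta\gamma}{16}|\dot p_l| .
$$
By (8), $D_l+\phi_l\dot p_l\ge y\gamma|\dot p_l|/4$, so one of two cases occurs.

- If $D_l\ge y\gamma|\dot p_l|/8$, then $|W|\le D_l/y$.
- If $\phi_l\dot p_l\ge y\gamma|\dot p_l|/8$, note that $S_{l-1}=S_l=0$ and that one of $F_{l-1}/y$ and $F_l/y$ lies in $[0,1/2]$. The slope bound on $u$ gives $(u_l-u_{l-1})\dot p_l\ge\vartheta\gamma|\dot p_l|/16\ge|W|$.

In all cases $\dot G\ge-2(\vartheta y)^{-1}\sum_lD_l$. If $[s,t]$ consists of good times, then (6) and (9) give
$$
H_t(i)\ge G_s-2\rho^{-8}/\vartheta\ge(1-\theta/8)H .
$$
This is strictly stronger than goodness. By continuity, all of $[s,T]$ is good. ∎

## Appendix C: Proof of Proposition 4

Let $\mathscr G[A]$ be the set of functions $\text{constant}-f^*+\sum_ih_i$, where the $h_i$ are stumps with $\sum_i\|h_i\|_n\le A$. Then $g_t\in\mathscr G[A_t]$. Define $\mathscr L(g)$ and $\tau(g)$ as in Section 2.1, using the residual $\xi-g$. We will often use that a stump with jump $v$ and leaf masses $H$ and $1-H$ satisfies
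$$
\|h\|_n^2\ge v^2H(1-H).\tag{10}
$$

**Lemma C.1.** *With high probability, for all $A\ge0$ and $g\in\mathscr G[A]$:*

*(a) $\|g\|_n^2-2\mathscr L(g)\lessapprox R(A)$.*

*(b) $\tau(g)\gtrapprox R(A)/(1+A)$ if $A\le n/\log^4n$.*

*(c) $-\mathscr L(g)\lessapprox\zeta^3\|g\|_P^2+R(A)/\zeta$ for $1\le\zeta\le n^{1/12}$.*

*Proof.* Let $\Pi$ be an orthogonal projection of $\mathbb R^n$ and $\mathscr V$ a subspace containing the constants, both depending only on the covariates. Let $\Pi'$ project onto $\Pi\mathscr V$, and suppose $\|(\Pi-\Pi')h\|_n\le\epsilon\|h\|_n$ for every stump $h$.

The vectors $(\Pi-\Pi')h$ lie on at most $dn$ lines. On the sample, $f^*$ is a constant plus stumps of bounded total norm. So Gaussian and chi-square tail bounds give, with probability at least $1-n^{-5}$,
$$
2\langle\xi,\Pi g\rangle_n-\|\Pi g\|_n^2\le\|\Pi'\xi\|_n^2+2\langle\xi,(\Pi-\Pi')g\rangle_n
\lesssim\frac{\dim\mathscr V+\log n}{n}+(1+A)\,\epsilon\sqrt{\frac{\log n}{n}}.\tag{11}
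$$
The same bound holds for $g/2$.

For $k\le n$, choose $O(k\log n)$ ranks so that every rank $i$ is within $\min\{i,n-i\}/k$ of a chosen one. Let $\mathscr V$ be spanned by the stumps at these ranks in all coordinates. By (10) we can take $\epsilon=\sqrt{2/k}$, and $\epsilon=0$ if $k=n$. With $k=\lceil nR(A)\rceil$, the right side of (11) is $O(R(A)\log n)$. We use $O(n^2)$ pairs $(\Pi,\mathscr V)$ in total, so a union bound covers them all.

(a) Apply this bound to $g/2$, with $\Pi$ the identity.

(b) Let $\Pi$ average over $k'=\lceil nR(A)\log^2n\rceil\le n$ nearly equal blocks of consecutive ranks in the first coordinate. With high probability $\|\Pi\xi\|_n^2\ge\sigma^2k'/(2n)$ for all such $k'$. Then (11) gives $\|\Pi(\xi-g)\|_n^2\gtrsim k'/n$. On the other hand, $\|\Pi(\xi-g)\|_n^2\lesssim k'^2\tau(g)^2$. Hence $\tau(g)\gtrsim(nk')^{-1/2}\gtrapprox R(A)/(1+A)$.

(c) We bound separately the contributions to $-\mathscr L(g)$ from inside and outside the bulk.

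There are $O(\sqrt n)$ sample points outside the bulk. Let $\Pi$ restrict to them, and let $\mathscr V$ be spanned by the stumps at $\lceil n^{1/4}\rceil$ equally spaced ranks among them in each coordinate. A stump that separates these points has both leaf masses bounded below, so $\epsilon\lesssim n^{-3/8}$. By (11) their contribution is $\lessapprox n^{-3/4}+(1+A)n^{-7/8}$. It is also at most $\|\Pi\xi\|_n^2\lessapprox n^{-1/2}$. Using the first bound for $A\le n^{3/8}$ and the second otherwise, it is $\lessapprox n^{-1/12}R(A)$.

The bulk is a fixed finite union of boxes, on each of which $P$ is uniform. Fix one box $\prod_jJ_j$, containing $n'\asymp n$ points. On it we can write $g=\sum_jg_j$ with $\sum_j\int_{J_j}g_j^2\lesssim\|g\|_P^2$. Fix $j$, order the $n'$ points by coordinate $j$, and put $i_*=\min\{i,n'+1-i\}$.

Let $\ell_i$ be the length of the part of $J_j$ that is closer to the $i$th point than to any other sample value of coordinate $j$. Thresholds are midpoints, so $g_j$ is constant on this part. Given the box and the rank of every sample point, $\ell_i$ is at least half the sum of two adjacent spacings of $\asymp n$ uniform points in $J_j$. Such a sum is a scaled beta variable with first parameter two. Hence the conditional mean of $(n\ell_i)^{-1}$ is bounded.

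For a power of two $k\le2n$, partition the ranks into consecutive blocks $\mathsf B$. The block at rank $i$ has size of order $\max\{1,i_*/k\}$, and size one if $i_*\le k$. There are $O(k\log n)$ blocks. Write $\ell(\mathsf B)$ and $\xi(\mathsf B)$ for sums over a block. By convexity, Markov's inequality and a union bound over $k$, with high probability
$$
\sum_{\mathsf B}\frac{|\mathsf B|}{n\,\ell(\mathsf B)}\le\sum_{\mathsf B}\frac1{|\mathsf B|}\sum_{i\in\mathsf B}\frac1{n\ell_i}\lessapprox k .
$$
Also, every sum of $a$ consecutive noise variables is $\lessapprox\sqrt a$ in absolute value.

Let $c_{\mathsf B}$ be the $\ell_i$-weighted mean of $g_j$ on $\mathsf B$. Then $\sum_{\mathsf B}\ell(\mathsf B)c_{\mathsf B}^2\le\int_{J_j}g_j^2$, and Cauchy–Schwarz gives
$$
\frac1n\sum_{\mathsf B}c_{\mathsf B}\,\xi(\mathsf B)\lessapprox\|g\|_P\sqrt{k/n}.
$$
The remainder $n^{-1}\sum_{\mathsf B}\sum_{i\in\mathsf B}\xi_i(g_j(X_{ij})-c_{\mathsf B})$ is linear in $g_j$. A stump $h$ with jump $v$ contributes only if it cuts a block. By (10), it then contributes $\lessapprox|v|\sqrt{|\mathsf B|}/n\lesssim\|h\|_n/\sqrt{nk}$. Summing over coordinates and boxes,
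$$
\langle\xi,g1_{\text{bulk}}\rangle_n\lessapprox\|g\|_P\sqrt{k/n}+1(k<n)\,A/\sqrt{nk}.
$$
Take the smallest power of two $k\ge n\min\{1,\zeta^2R(A)\}$. The right side is then $\lesssim\zeta\|g\|_P\sqrt{R(A)}+R(A)/\zeta$, which gives (c). ∎

*Proof of Proposition 4.* Let $A=\min\{A_T,n/\log^4n\}$. The rounds $t\in[S,T)$ with $A_t\le A$ have total length at least $A/2$. Each has $\tau_t\gtrapprox R(A)/A$ by Lemma C.1(b). By Proposition 1(a),
$$
\mathscr L_S-\mathscr L_T\gtrapprox R(A)\gtrapprox R(A_T).
$$
Since $R(A_T)\ge n^{-2/3}b^{1/3}$, Lemma C.1(c) with $\zeta=b^{1/20}$ gives $-\mathscr L_T\lessapprox b^{-1/20}R(A_T)$. The claim follows because $b$ grows like a power of $n$. ∎

## Appendix D: Proof of Proposition 3

In this appendix, $O^*(x)$ denotes a quantity of absolute value at most $\rho^{C}x$ for large $n$, where $C$ is an absolute constant that does not depend on $\kappa$. This absorbs all constants and logarithms. We choose $\kappa$ last.

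With high probability $\mathscr L_0\le\|f^*\|_n^2+2\langle\xi,f^*\rangle_n\lesssim M$. Fix a run with $A_T\le\rho^2$. Proposition 1(a) and Lemma C.1(a) give, for $t\le T$,
$$
\|g_t\|_n=O^*(n^{-1/3}),\qquad \tau_t=O^*(n^{-1/3}),\qquad \sum_{t<T}\delta_t^2=O^*(n^{-2/3}).\tag{12}
$$
For the middle bound we also used that every leaf has noise correlation $\lessapprox n^{-1/2}$. In particular $\delta_t\le1$.

### D.1 Sampling Errors in the Slot

Let $\mathsf S=(I^-\cup I\cup I^+)^d$, which has probability of order $n^{-1/2}$. Binomial concentration, the VC inequality for the points in $\mathsf S$, and a Gaussian union bound show that with high probability
$$
\big|\langle1,1_Q\rangle_n-P(Q)\big|+|\langle\xi,1_Q\rangle_n|\lessapprox n^{-3/4}\qquad\text{for all boxes }Q\subseteq\mathsf S .
$$
A split in the slot has $|v_t|\lesssim\delta_t$ by (10), and $|w_\pm|\lesssim\tau_t$. So on $\mathsf S$ the function $g_t$ is a constant plus a combination of the $s_{j,z}$ with total weight $O^*(1)$. The constant is $O^*(1)$ by (12). Expanding $g_t$ and $g_t^2$ into indicators of boxes gives
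$$
\langle r_t,1_Q\rangle_n=-\int_Qg_t\,dP+O^*(n^{-3/4}),\tag{13}
$$
$$
\|g_t1_{\mathsf S}\|_n^2=\int_{\mathsf S}g_t^2\,dP+O^*(n^{-3/4}),\qquad \langle\xi,g_t1_{\mathsf S}\rangle_n=O^*(n^{-3/4}).\tag{14}
$$
The buffer consists of $2^d$ cubes. By (12) and (14), the mean of $g_t$ on each is $O^*(n^{-1/12})$. The core has mass at most $2MN^2=O^*(n^{-2/3+1/50})$. The product of these two bounds is $O^*(\epsilon_n)$, where $\epsilon_n=n^{-2/3-1/20}$.

### D.2 The Energy–Dissipation Inequality

Let $\bar g$ be the mean of $g$ on the buffer. Define $\Lambda g$ to be $g-\bar g$ on the core, $g$ minus its mean on each buffer cube, and zero on the bulk. Let $E_t=\|\Lambda g_t\|_P^2$. Only splits in the slot change $\Lambda g_t$. By (3),
$$
E_t\ge M\mathscr E(p(t)),\qquad E_0=M\mathscr E(p(0))\le M/2 .
$$
For $z'$ in the closure of $I$, let
$$
U_{t,j}(z')=\int\Lambda g_t\,\Lambda s_{j,z'}\,dP=\int_{\text{core}}(g_t-\bar g_t)\big(s_{j,z'}-\tfrac12\big)\,dP .
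$$
Write $\operatorname{osc}_{t,j}$ and $\operatorname{mid}_{t,j}$ for the length and the midpoint of the range of $U_{t,j}$.

Suppose round $t$ splits at $(j,z)$ with $z$ in the slot. Let $a\in[0,1]$ be the mean of $s_{j,z}$ on $I^-$ minus its mean on $I^+$, and put $\tilde v_t=av_t$. In all other rounds put $\tilde v_t=0$. If $z\in I$, then $a=1$. Let $z^\circ$ be the endpoint of the slot nearest to $z$. For $z'$ in the closure of $I$,
$$
\Delta:=s_{j,z}-as_{j,z'}-(1-a)s_{j,z^\circ}=\Lambda s_{j,z}-a\Lambda s_{j,z'}\qquad P\text{-almost surely.}
$$
This is immediate for $z\in I$. For $z\in I^-$, both sides equal $s_{j,z}-a$ where $x_j\in I^-$, equal $-as_{j,z'}$ on the core, and vanish elsewhere. The case $z\in I^+$ is symmetric.

The function $\Delta$ is a convex combination of two of the differences in Proposition 1(b), and it vanishes on the bulk. With (12) and (13), that proposition gives $v_t\int g_t\Delta\,dP\le|v_t|\,O^*(n^{-3/4})$. Since $\Delta$ has mean zero on each buffer cube, replacing $g_t$ by $\Lambda g_t$ changes the integral only by $\bar g_t\int_{\text{core}}\Delta\,dP=O^*(\epsilon_n)$. Therefore
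$$
E_{t+1}-E_t\le2\tilde v_tU_{t,j}(z')+|v_t|\,O^*(\epsilon_n)+O(v_t^2n^{-1/2}).
$$
The best choice of $z'$ makes the first term equal to $2\tilde v_t\operatorname{mid}_{t,j}-|\tilde v_t|\operatorname{osc}_{t,j}$.

Next we show that the midpoint terms nearly cancel. Fix $j$. Each partial sum of the $\tilde v_t$ over splits in coordinate $j$ is the difference of the means of the current error on two buffer cubes. So it is $O^*(n^{-1/12})$. A round changes $\Lambda g_t$ on the core by at most $|\tilde v_t|$. So both the size and the total variation in $t$ of $\operatorname{mid}_{t,j}$ are $O^*(MN^2)$. By summation by parts, the midpoint terms sum to $O^*(\epsilon_n)$.

Writing $j_t$ for the coordinate split in round $t$, we obtain for every $t'\le T$
$$
E_{t'}+\sum_{t<t'}|\tilde v_t|\operatorname{osc}_{t,j_t}\le E_0+O^*(\epsilon_n).\tag{15}
$$

### D.3 Passing to the Chain

The wave $\chi_l$ is a signed sum of $2NK_l+1$ indicators of intervals. So (3) and (13) give, for $j=1,2$,
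$$
M\Phi_j\le(2+1/N)\operatorname{osc}_{t,j}\le6\tau_t+O^*(\epsilon_n).\tag{16}
$$
A round changes $p_l$ only if it splits coordinate $j(l)$ inside $I_l$. The primitive of $\chi_l$ is bounded by $|I_l|/(4NK_l)$, so in that case
$$
K_l|p_l(t+1)-p_l(t)|\le|v_t|/4 .
$$
This proves the length bound in part (a). Together with (16) it also gives
$$
2M\Phi_{j(l)}K_l|p_l(t+1)-p_l(t)|\le\Big(1+\frac1{2N}\Big)|\tilde v_t|\operatorname{osc}_{t,j(l)} .
$$
Within such a round, $\Phi_j$ changes by $O(|v_t|)$, and $\sum v_t^2$ over these rounds is controlled by (12). Substitute these bounds into (15), and subtract the identity
$$
M\mathscr E(p(t'))+2M\int_0^{t'}\sum_l\phi_l\dot p_l\,dt=E_0 .
$$
The result is
$$
\big(E_{t'}-M\mathscr E(p(t'))\big)+2M\int_0^{t'}\sum_lD_l\,dt\le M\,O^*(n^{-1/100}).\tag{17}
$$
Both terms on the left are nonnegative. For small $\kappa$ this proves part (a), and (16) gives the first bound in part (b).

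Now let $\tau_t\le M$. By (13), the $2d$ integrals $\int g_t1(x_j\in I^\pm)\,dP$ are $O^*(n^{-2/3})$. Since $g_t$ is additive and the buffer is a product distribution, the means on the buffer cubes are $O^*(n^{-1/6})$. Hence $\int_{\mathsf S}g_t^2\,dP\le2E_t+O^*(n^{-5/6})$. By (14) and (17), the points in $\mathsf S$ contribute at most
$$
2M\mathscr E(p(t))+O^*(n^{-2/3-1/100})\tag{18}
$$
to $\mathscr L_t$. It remains to bound the contribution of the bulk.

### D.4 The Bulk Holds Little Excess Loss

In each coordinate, cut an *end cell* of length $n^{-1/8}$ from both extremes of the marginal support of $P_0$. Divide the rest of the support into cells of length of order $n^{-1/4}$, each inside one interval of the histogram. With high probability, every cell contains a number of points of the order of its expectation.

Let $\mathscr V$ be the span of the indicators of these cells, over all coordinates. Its members vanish on $\mathsf S$. Replace each component of $g_t$ by its sample mean on each cell. This decomposes $g_t1_{\text{bulk}}=c_t+e_t$ on the sample, with $c_t\in\mathscr V$ and $e_0=0$.

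A split at $(j,z)$ inside a cell $J$ adds $v_t\beta$ to $e_t$, where $\beta=(s_{j,z}-a)1(x_j\in J)$ and $a$ is the fraction of the cell's points to the left of $z$. We have $\|v_t\beta\|_n\le\delta_t$. No other round changes $e_t$.

**Step 1: Near orthogonality.** Every $c\in\mathscr V$ has a representation $c=\sum_jc_j(x_j)$ by cell indicators with
$$
\sum_j\int c_j^2\lesssim\|c\|_{P_0}^2.\tag{19}
$$
To see this, center each component on each interval of the histogram. The centered parts are orthogonal in $L_2(P_0)$ to one another and to the remainder. The remainder lies in a finite-dimensional space that does not depend on $n$.

By (19), the reproducing kernel $k_x$ of $\mathscr V\subset L_2(P_0)$ satisfies $\|k_x\|_{P_0}^2\lesssim n^{1/4}$. We use two standard inequalities.

- An average of $n'$ IID positive semidefinite $k\times k$ matrices, with identity mean and norm at most $r$, has smallest eigenvalue at least $1/2$ except with probability $ke^{-n'/(8r)}$ [16].
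- Independent centered Hilbert-space vectors with $\|Z_i\|\le a_i$ satisfy $\Pr\{\|\sum Z_i\|>x\}\le2\exp(-x^2/(2\sum a_i^2))$ [12].

The first gives $\|c\|_{P_0}\le2\|c\|_n$ on $\mathscr V$ with high probability. For the second, condition on the $j$th coordinates of the sample. The vectors $k_{X_i}$ for the points of a cell are then IID, and $\beta$ sums to zero. So with high probability, for all of the at most $dn$ vectors $\beta$ and all $c\in\mathscr V$,
$$
|\langle c,\beta\rangle_n|\le\|c\|_{P_0}\Big\|\frac1n\sum_i\beta(X_i)k_{X_i}\Big\|_{P_0}\lessapprox n^{-3/8}\|c\|_n\|\beta\|_n.\tag{20}
$$
Since $\|c_t\|_n^2=\langle g_t-e_t,c_t\rangle_n$, (12) and (20) give $\|c_t\|_n=O^*(n^{-1/3})$.

**Step 2: One split.** We claim that
$$
-2v_t\langle r_t,\beta\rangle_n+\|v_t\beta\|_n^2\lesssim n^{-1/8}\delta_t^2.\tag{21}
$$
The vector $\beta$ sums to zero and is a convex combination of the differences $s_{j,z}-s_{j,z'}$ for the two endpoints $z'$ of the cell. So $v_t\langle r_t,\beta\rangle_n\ge0$ by Proposition 1(b).

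If the cell is not an end cell, both leaves have mass $\gtrsim n^{-1/8}$. Then (10) gives $\|v_t\beta\|_n^2\lesssim v_t^2n^{-1/4}\lesssim n^{-1/8}\delta_t^2$.

Now take the left end cell; the right one is symmetric. If $|w_-|<|w_+|$, then $|v_t|\lesssim\delta_t$ and again $\|v_t\beta\|_n^2\lesssim n^{-1/8}\delta_t^2$. If $|w_-|\ge|w_+|$, compare $h_t$ with $h_t-(w_--w_+)\beta$. On the sample this is a stump, orthogonal to $\beta$, with left value $aw_-+(1-a)w_+$, so its penalty is no larger. Optimality of $h_t$ gives
$$
-2(w_--w_+)\langle r_t,\beta\rangle_n+(w_--w_+)^2\|\beta\|_n^2\le0 .
$$
Since $\eta_t\le1$, the left side of (21) is nonpositive.

**Step 3: Summing over rounds.** Let $\Gamma_t=\|\xi-e_t\|_n^2-\|\xi\|_n^2$, so that $\Gamma_0=0$. On the bulk, $\xi-e_t=r_t+c_t$. Hence $\Gamma_{t+1}-\Gamma_t$ is the left side of (21) minus $2\langle c_t,v_t\beta\rangle_n$. By (12) and (20),
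$$
\Gamma_t\le O^*(n^{-1/8-2/3})+O^*(n^{-3/8-1/3})=O^*(n^{-2/3-1/24}).
$$
The bulk contributes exactly $\Gamma_t-2\langle r_t,c_t\rangle_n-\|c_t\|_n^2$ to $\mathscr L_t$. By (19), $c_t$ is a combination of cell indicators with total weight $\lesssim n^{1/4}\|c_t\|_n$. So when $\tau_t\le M$,
$$
|\langle r_t,c_t\rangle_n|\lesssim\tau_tn^{1/4}\|c_t\|_n=O^*(n^{-3/4}).
$$
The bulk therefore contributes at most $O^*(n^{-2/3-1/24})$. Adding (18) and taking $\kappa$ small proves the second bound in part (b). ∎

## Appendix E: Proofs of the Lower Bounds

### E.1 Proof of Theorem 1

Multiplying the responses and the $\alpha_t$ by a positive constant maps runs to runs. So we may assume $V=6(m+2)$ and take $f^*$ from (2). Work on the event where Propositions 3 and 4 hold. Seeking a contradiction, suppose that some run has
$$
\|g_T\|_P^2\le n^{-2/3}b^{1/20}.
$$

**The path is not very long.** If $A_T>\rho^2$, then Proposition 4 with $S=0$ gives $M\gtrapprox n^{-2/3}\rho^{4/3}$. This contradicts the definition of $M$. So $A_T\le\rho^2$, and Propositions 2 and 3 apply.

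**The path is not short.** By (3), $\mathscr E(p(T))\le\rho^{-1}b^{-1/20}$. Since $m\ge12$, this excludes the first alternative in Proposition 2(b). Hence
$$
A_T\gtrsim b^{1-3/m^2}.\tag{22}
$$

**The excess loss runs out early.** Let $S$ be the first $t\le T$ with $\mathscr L_t\le n^{-2/3}b^{1/2}$, and let $S=T$ if there is none. Apply Proposition 2(a) with $k=\lfloor L-L/(3m)\rfloor$, together with Proposition 3(b). Whenever $\tau_t\le M$, they give
$$
\mathscr L_t\lesssim b^{1-1/(3m)}\tau_t+n^{-2/3}b^{13/30}.
$$
For $t<S$ the last term is negligible compared with $\mathscr L_t$, so $\mathscr L_t\lesssim b^{1-1/(3m)}\tau_t$. This also holds when $\tau_t>M$, because $\mathscr L_t\le\mathscr L_0\lesssim M$.

By Proposition 1(a), for $t\le S-2$,
$$
\delta_t\le\frac{\mathscr L_t-\mathscr L_{t+1}}{\tau_t}\lesssim b^{1-1/(3m)}\log\frac{\mathscr L_t}{\mathscr L_{t+1}} .
$$
The last round before $S$ has length at most one. Summing gives $A_S\lesssim b^{1-1/(3m)}\log n$. Since $1/(3m)>3/m^2$, (22) implies $A_S\le A_T/2$.

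In particular $S<T$, so $\mathscr L_S\le n^{-2/3}b^{1/2}$. But Proposition 4 and (22) give
$$
\mathscr L_S\gtrapprox n^{-2/3}b^{2/3-2/m^2},
$$
which is a contradiction. Since $b\asymp n^{\kappa/m}$, the theorem holds with $c=\kappa/(21m)$. ∎

### E.2 Proof of Theorem 2

Let $c$ be the constant of Theorem 1. Call $P\in\mathscr P_B$ *bad at $n$* if, for some $f^*\in\mathscr F[V]$, there is an event of probability at least $1/2$ on which every iterate of every run has $\|\hat f_T-f^*\|_P^2\ge n^{-2/3+c}/2$. Let $\mathscr O_n$ be the interior of the set of distributions that are bad at $n$.

Slotted histograms with maximum density strictly below $B$ are dense in $\mathscr P_B$. To approximate a given distribution, mix in a little of the uniform distribution, average over a fine grid, delete one middle interval from every coordinate, and renormalize.

Fix such a $P_0$. For large $n$, $P^{(n)}$ lies in $\mathscr P_B$ and the event of Theorem 1 has probability at least $0.9$. We claim that $P^{(n)}\in\mathscr O_n$.

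Given the sample, every error $g_T$ is constant on the boxes of one finite grid, formed by the sample midpoints and the jumps of $f^*$. Let $\omega>0$ be the smallest positive $P^{(n)}$-mass of these boxes. Choose $\epsilon\in(0,0.1/n)$ so small that $\omega\ge2\epsilon$ with probability at least $0.9$ under $P^{(n)}$.

Let $P$ be within total variation distance $\epsilon$ of $P^{(n)}$. The two laws of the data are then within $0.1$ of each other. When $\omega\ge2\epsilon$, each box has $P$-mass at least half its $P^{(n)}$-mass, so $\|g_T\|_P^2\ge\|g_T\|_{P^{(n)}}^2/2$. Thus $P$ is bad at $n$, which proves the claim.

Since $P^{(n)}\to P_0$, the open set $\bigcup_{n\ge n_0}\mathscr O_n$ is dense for every $n_0$. By Baire's theorem, the intersection over $n_0$ is a dense $G_\delta$. Each of its members is bad at infinitely many $n$, and at those $n$ the worst-case risk of every rule is at least $n^{-2/3+c}/4$. Replacing $c$ by $c/2$ completes the proof. ∎
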